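# LIPSCHITZ SELECTIONS OF OPTIMAL POINTS OF COMPACT CONVEX SETS IN $\mathbb R^m$ VIA IMPROVEMENT SETS, WITH APPLICATIONS TO VECTOR QUASIEQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two questions are answered in this paper. The first is whether the point given by Ekeland's principle can be chosen as a Lipschitz function of the data. We show that it can, for monotone bifunctions on compact convex subsets of $\mathbb R^n$ that are upper hemicontinuous in the first variable and convex and Lipschitz in the second. The second is which improvement sets $D\subset\mathbb R^m$ allow a stable choice of a $D$-optimal point from each compact convex set. We characterize these sets, and show that continuous choices exist on all bounded families only if Lipschitz ones do. In particular, for every pointed closed convex cone, an exact efficient point can be chosen as a Lipschitz function of the set. In contrast, for a solid cone and $m\ge2$, no fixed scalarization with unique minimizers has Hölder exponent above $1/2$. As an application, monotone vector quasiequilibrium problems in $\mathbb R^n$ with a nondegeneracy condition and slowly moving constraints have solution functions with the same Hölder exponents as their data.

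**1. Introduction.** A vector optimization problem usually has many solutions. Anyone who has to implement one of them needs a rule of choice that reacts moderately to errors in the data. This requirement makes sense for exact and approximate solutions alike, and improvement sets allow both to be treated together. These sets were introduced by Chicco et al. [8] and carried over to topological vector spaces by Gutiérrez et al. [14].

The usual rule is to minimize a scalarization, such as a weighted sum, the Gerstewitz function [13, 22] or an achievement function [24]. Without strict convexity the minimizer may jump. With strong convexity it is $1/2$-Hölder with respect to the feasible set, and this is sharp already for the metric projection (see [9] and Example 2). The same exponent appears for strongly monotone scalar and vector variational inequalities [25, 17]. Bednarczuk [5] obtained rates for efficient points under growth conditions on the given set. Lipschitz estimates for general convex data are known for solutions with a fixed positive error in the value (see Attouch and Wets [4] and Anh et al. [2]). Such solutions need not be efficient, and the constants blow up as the error vanishes.

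For quasiequilibrium problems, Hölder continuity has mostly been derived from monotonicity conditions that force uniqueness [1, 7]. Wei, Zuo and Chen [23] formulated these problems via improvement sets, proved such a result, and applied it to $D$-optimality. They called for further stability results for single-valued and set-valued solution mappings. Uniqueness is a severe restriction here (see Remark 2). Moreover, their quadratic estimate [23, Proposition 3] has exponent $1/2$ and an additive term that does not vanish with the perturbation.

If optimality is not required, the Steiner point selects a point from each compact convex subset of $\mathbb R^m$ in a Lipschitz way (see [20]). It is an average, so it generally lies off the efficient frontier. The theory of Lipschitz selections in [11] concerns convex-valued mappings, whereas efficient sets are generally nonconvex. We know of no earlier rule that selects efficient points of all compact convex sets, in arbitrary dimension, with exponent above $1/2$.

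In view of these facts, we pursue two aims.

First, we prove a Lipschitz version of Ekeland's principle [10, 6] for monotone, convex and Lipschitz equilibrium problems in $\mathbb R^n$ (Theorem 3.1). The closest earlier result known to us is Georgiev's parametric principle [12], which gives continuous dependence. Our construction starts from a Steiner-type average and corrects it once on each of $n$ coordinate hyperplanes.

Second, we determine the improvement sets in $\mathbb R^m$ that admit continuous or Lipschitz selections of optimal points of compact convex sets (Theorems 4.1 and 4.2). Exact efficiency with respect to any pointed closed convex cone admits a Lipschitz selection, and countably many such selections fill every efficient frontier densely (Corollary 1). Proposition 1 explains why fixed scalarizations stop at $1/2$. Theorem 4.3 treats nondegenerate monotone quasiequilibrium problems with slowly moving constraints, with no loss of exponent and no additive term.

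**2. Notations and Preliminaries.** The Euclidean norm is $|\cdot|$, the closed unit ball is $\mathbb B$, and the supremum norm of a function is $\|\cdot\|_\infty$. The family of nonempty compact convex subsets of a set $Z$ is denoted by $\mathcal K(Z)$ and carries the Hausdorff distance $H$. Let $Y$ be a normed space and $C\subset Y$ a proper closed convex cone.

**Definition 2.1.** [8, 14] A nonempty set $D\subset Y$ is an *improvement set* with respect to $C$ if $0\notin D$ and $D+C=D$.

We do not require $D$ to be closed or convex.

**Definition 2.2.** Let $D\subset\mathbb R^m\setminus\{0\}$. A point $a\in A$ is *$D$-optimal* in $A$ if $(a-D)\cap A=\emptyset$. A *$D$-optimal selection* on $\mathcal K(Z)$ assigns to each $A\in\mathcal K(Z)$ a $D$-optimal point $s(A)$ of $A$. For $D=C\setminus\{0\}$ (resp. $D=\operatorname{int}C$) we say *efficient* (resp. *weakly efficient*).

**Definition 2.3.** A set $D\subset\mathbb R^m\setminus\{0\}$ is *acute* if there are $\xi\in\mathbb R^m$ and $c>0$ with $\langle\xi,d\rangle\ge c|d|$ for all $d\in D$. It is *boundedly acute* if $D\cap r\mathbb B$ is acute for every $r>0$.

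**Remark 1.** If $C\subset\mathbb R^m$ is pointed, then every improvement set contained in $C$ is acute. By strict separation, a closed improvement set $D$ is boundedly acute if and only if $0\notin\operatorname{conv}D$. For $m\ge2$, the set $\{y\mid y_m\ge1\}$ is boundedly acute but not acute, and $\{y\mid y_m>0\}$ is not boundedly acute.

**Remark 2.** In [23, Corollaries 1 and 2], $D$ is closed and the bifunction satisfies $\|f(x,y)\|\le N\|x-y\|^\nu$ for some $N,\nu>0$. The monotonicity hypothesis there requires $f(x,y)$ or $f(y,x)$ to lie in $-D$ whenever $x\ne y$. Hence $N\|x-y\|^\nu\ge\operatorname{dist}(0,D)>0$, so the feasible region must be discrete. This is why we study selections instead of unique solutions.

**Definition 2.4.** Let $X_0\in\mathcal K(\mathbb R^n)$ and $N>0$. The class $\mathcal M(X_0,N)$ consists of all $b:X_0\times X_0\to\mathbb R$ such that, for all $x,y\in X_0$:

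- (i) $b(x,x)=0$ and $b(x,y)+b(y,x)\le0$;
- (ii) $b(x,\cdot)$ is convex and $N$-Lipschitz;
- (iii) $b(\cdot,y)$ is upper semicontinuous on line segments.

A point $x\in K\subset X_0$ is an *$\varepsilon$-Ekeland point* of $b$ on $K$ if
$$b(x,y)\ge-\varepsilon|y-x|,\qquad\forall y\in K.$$

For $b(x,y)=g(y)-g(x)$, these points are the quasi-minimizers of [18].

**3. A Lipschitz Variational Principle for Monotone Equilibria.** This section is devoted to the following result.

**Theorem 3.1.** *For $n\ge1$ and $N,\varepsilon>0$ there is a constant $L=L(n,N,\varepsilon)$ with the following property. For every $X_0\in\mathcal K(\mathbb R^n)$ there is a mapping $\sigma:\mathcal K(X_0)\times\mathcal M(X_0,N)\to X_0$ such that $\sigma(K,b)$ is an $\varepsilon$-Ekeland point of $b$ on $K$ and*
$$|\sigma(K,b)-\sigma(K',b')|\le L\big(H(K,K')+\|b-b'\|_\infty\big).\tag{1}$$

We begin with a variant of Sellke's functional Steiner point [21]. Its Lipschitz estimate is standard. We also need that it is either a minimizer or the midpoint of a segment on which the function is almost minimal, relative to the length of the segment.

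**Lemma 3.2.** *Let $Q\in\mathcal K(\mathbb R^n)$ and $\kappa>0$. To each continuous convex $G:Q\to\mathbb R$ one can assign $c(G)\in Q$ so that:*

- *(a) $|c(G)-c(G')|\le4n^{3/2}\kappa^{-1}\|G-G'\|_\infty$;*
- *(b) there is $v\in\mathbb R^n$, possibly zero, with $c(G)\pm v\in Q$ and $G(c(G)\pm v)\le\min G+\kappa|v|$.*

*Proof.* Put $\eta=\kappa/(4n)$ and $G^*(\zeta)=\max_{y\in Q}(\langle\zeta,y\rangle-G(y))$. This function is convex and Lipschitz, and for almost every $\zeta$ the maximizer is $y(\zeta)=\nabla G^*(\zeta)$. Let $\zeta$ be uniformly distributed on $[-\eta,\eta]^n$, write $y=y(\zeta)$, and set $c=c(G)=\mathbb Ey\in Q$.

(a) By integration in $\zeta_i$, the number $2\eta c_i$ is the difference of the means of $G^*$ over two opposite faces of the cube. Since $\|G^*-G'^*\|_\infty\le\|G-G'\|_\infty$, each coordinate $c_i$ is $\eta^{-1}$-Lipschitz in $G$.

(b) Choose $i$ maximizing $\mathbb E|y_i-c_i|$ and call this maximum $\omega$. If $\bar x$ minimizes $G$, then $0\le G(y)-\min G\le\langle\zeta,y-\bar x\rangle$. Because $\mathbb E\zeta=0$,
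$$\mathbb E\big(G(y)-\min G\big)\le\mathbb E\langle\zeta,y-c\rangle\le n\eta\omega.$$
Let $a=\operatorname{sign}(y_i-c_i)$ and $v=\frac12\mathbb E[a(y-c)]$. Then $|v|\ge v_i=\omega/2$ and
$$c\pm v=\mathbb E\Big[\Big(1\pm\frac{a-\mathbb Ea}{2}\Big)y\Big].$$
The weights lie in $[0,2]$ and have mean one. Hence $c\pm v\in Q$, and Jensen's inequality gives $G(c\pm v)-\min G\le2n\eta\omega\le\kappa|v|$. $\square$

Fix a compact interval $I$. Let $\mathcal S_n(N)$ be the class of all $b:I^n\times I^n\to\mathbb R$ such that $b(x,y)=-b(y,x)$ and every $b(x,\cdot)$ is convex and $N$-Lipschitz. Such a function is concave and $N$-Lipschitz in its first variable.

**Lemma 3.3.** *For $n\ge0$ and $N,\varepsilon>0$ there is a mapping $s:\mathcal S_n(N)\to I^n$ such that $s(b)$ is an $\varepsilon$-Ekeland point of $b$ on $I^n$, and $s$ is Lipschitz with a constant depending only on $n,N,\varepsilon$.*

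*Proof.* We use induction on $n$. For $n=0$ the cube is a single point. Let $n\ge1$, assume the assertion in dimension $n-1$ for all $N$ and $\varepsilon$, and put $Q=I^n$. Define
$$t_i=\varepsilon(22\sqrt n)^{\,i-n-1}\quad(1\le i\le n+1),$$
$$M=\frac1N\prod_{i=1}^n\Big(1+\frac N{2t_i}\Big),\qquad\kappa=\min\Big\{t_1,\frac1{2M\sqrt n}\Big\}.$$
The argument has four steps.

**Step 1:** We construct a correction $R_i$ for each coordinate. For $b\in\mathcal S_n(N)$ and $x\in Q$, consider on the slice $Q_i(x)=\{y\in Q\mid y_i=x_i\}$ the bifunction
$$b^{i,x}(z,y)=b(z,y)+3t_i\big(|y-x|-|z-x|\big).$$
After deleting the $i$th coordinate, it belongs to $\mathcal S_{n-1}(N+3t_i)$. With this identification,
$$\|b^{i,x}-(b')^{i,x'}\|_\infty\le\|b-b'\|_\infty+(2N+6t_i)|x-x'|.$$
Let $R_i(b,x)\in Q_i(x)$ be the $t_i$-Ekeland point of $b^{i,x}$ given by the induction hypothesis. Then $R_i$ is Lipschitz in $(b,x)$, with a constant depending only on $n,N,\varepsilon$. For $z=R_i(b,x)$, the Ekeland inequality yields
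$$b(z,y)\ge-4t_i|y-z|,\qquad\forall y\in Q_i(x)=Q_i(z),\tag{2}$$
and, when tested at $y=x$,
$$b(z,x)\ge2t_i|z-x|.\tag{3}$$
If $x$ is a $t_i$-Ekeland point of $b$ on $Q$, then $b(z,x)=-b(x,z)\le t_i|z-x|$. By (3), therefore,
$$R_i(b,x)=x\quad\text{for every $t_i$-Ekeland point $x$ of $b$ on $Q$.}\tag{4}$$

**Step 2:** We define $s$. The gap function $G(x)=\max_{y\in Q}b(y,x)$ is convex, $N$-Lipschitz and nonnegative. By the minimax theorem,
$$\min G=\max_{y\in Q}\min_{x\in Q}b(y,x)\le0,$$
so $\min G=0$. With $c$ from Lemma 3.2, put
$$x^0=c(G),\qquad x^j=R_j(b,x^{j-1})\quad(1\le j\le n),\qquad s(b)=x^n.$$
The mapping $b\mapsto G$ is nonexpansive in the supremum norm. Hence $s$ is Lipschitz, with a constant of the required form.

**Step 3:** We show that the corrections are short. Let $v$ be given by Lemma 3.2(b). Convexity gives $G(x^0)\le\kappa|v|$. Put $a_j=G(x^0)+N|x^j-x^0|$. By (3),
$$2t_j|x^j-x^{j-1}|\le G(x^{j-1})\le a_{j-1},$$
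so $a_j\le(1+N/(2t_j))a_{j-1}$. Consequently,
$$|x^j-x^0|\le MG(x^0)\le\frac{|v|}{2\sqrt n},\qquad1\le j\le n.\tag{5}$$
If $v=0$, then $s(b)=x^0$ and $G(x^0)=0$. In this case $b(s(b),\cdot)\ge0$, and we are done.

**Step 4:** Let $v\ne0$. We show that one of the corrections produces an Ekeland point on the whole cube. Choose $i$ with $|v_i|\ge|v|/\sqrt n$ and put $z=x^i$. By (5), the two points $p=x^0\pm v$ lie on opposite sides of the hyperplane $\{y\mid y_i=z_i\}$, and each satisfies
$$|p_i-z_i|\ge\frac{|v|}{2\sqrt n},\qquad|p-z|\le2|v|,\qquad b(z,p)\le G(p)\le\kappa|v|.$$
Given $y\in Q$, take the one with $(p_i-z_i)(y_i-z_i)\le0$, and put
$$\tau=\frac{|y_i-z_i|}{|p_i-z_i|},\qquad y'=\frac{y+\tau p}{1+\tau}.$$
Then $y'\in Q_i(z)$ and $\tau|v|\le2\sqrt n\,|y-z|$. Using convexity, (2) and $\kappa\le t_i$, we get
$$\begin{aligned}
b(z,y)&\ge(1+\tau)b(z,y')-\tau b(z,p)\\
&\ge-4t_i\big(|y-z|+2\tau|v|\big)-\kappa\tau|v|\\
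&\ge-22\sqrt n\,t_i|y-z|=-t_{i+1}|y-z|.
\end{aligned}$$
So $z$ is a $t_{i+1}$-Ekeland point on $Q$. The numbers $t_j$ increase, so by (4) all later corrections fix $z$. Thus $s(b)=z$, and $t_{i+1}\le t_{n+1}=\varepsilon$ completes the induction. $\square$

**Remark 3.** The vector $v$ and the index $i$ may depend discontinuously on $b$. This does no harm, because they do not enter the definition of $s$.

*Proof of Theorem 3.1.* **Step 1:** We replace $b$ by an antisymmetric saddle function, in the spirit of Krauss [16]. Extend each $b(z,\cdot)$ to a convex $N$-Lipschitz function on $\mathbb R^n$ by
$$\hat b(z,y)=\min_{w\in X_0}\big(b(z,w)+N|y-w|\big).$$
Let $\pi$ range over the finitely supported probability measures on $X_0$, let $\bar\pi$ denote the barycenter of $\pi$, and put
$$\Phi(x,y)=\sup_\pi\Big(\int\hat b(z,y)\,d\pi(z)-N|x-\bar\pi|\Big),\qquad x,y\in\mathbb R^n.$$
This function is finite, convex in $y$ and $N$-Lipschitz in each variable. It is concave in $x$, because the expression in parentheses is jointly concave in $(x,\pi)$. Also, $\Phi\ge b$ on $X_0\times X_0$.

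For any $\pi,\pi'$, the Lipschitz property and convexity give
$$\int\hat b(z,y)\,d\pi(z)-N|y-\bar\pi'|\le\iint b(z,z')\,d\pi(z)\,d\pi'(z'),$$
$$\int\hat b(z',x)\,d\pi'(z')-N|x-\bar\pi|\le\iint b(z',z)\,d\pi(z)\,d\pi'(z').$$
Adding these and using monotonicity, we obtain $\Phi(x,y)+\Phi(y,x)\le0$. Hence
$$B(x,y)=\tfrac12\big(\Phi(x,y)-\Phi(y,x)\big)$$
satisfies $B\ge\Phi\ge b$ on $X_0\times X_0$. It is antisymmetric, and it is convex and $N$-Lipschitz in $y$. The mapping $b\mapsto B$ is nonexpansive in the supremum norm.

**Step 2:** We penalize the constraint. Fix a cube $I^n\supset X_0$ and put
$$B_K(x,y)=B(x,y)+(N+2\varepsilon)\big(\operatorname{dist}(y,K)-\operatorname{dist}(x,K)\big).$$
Then $B_K\in\mathcal S_n(2N+2\varepsilon)$. Define $\sigma(K,b)=s(B_K)$ by Lemma 3.3. Estimate (1) follows from
$$\|B_K-B'_{K'}\|_\infty\le\|b-b'\|_\infty+2(N+2\varepsilon)H(K,K').$$

**Step 3:** We verify the Ekeland property of $x=\sigma(K,b)$. If $y$ is the projection of $x$ onto $K$, then
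$$-\varepsilon|y-x|\le B_K(x,y)\le-2\varepsilon|y-x|,$$
so $x\in K$. It follows that
$$b(y,x)\le B(y,x)=-B_K(x,y)\le\varepsilon|y-x|,\qquad\forall y\in K.$$
For $y\in K$ and $y_t=x+t(y-x)$ with $0<t<1$, we obtain
$$0=b(y_t,y_t)\le t\,b(y_t,y)+(1-t)b(y_t,x)\le t\big(b(y_t,y)+\varepsilon|y-x|\big).$$
Dividing by $t$ and letting $t\downarrow0$ gives $b(x,y)\ge-\varepsilon|y-x|$, by Definition 2.4(iii). $\square$

**4. Lipschitz Selections of Solutions via Improvement Sets.** The error in Theorem 3.1 is proportional to $|y-x|$. An acute ordering set absorbs such an error completely, and this leads to exact solutions.

**Theorem 4.1.** *Let $D\subset\mathbb R^m\setminus\{0\}$, let $W\subset\mathbb R^m$ be nonempty and compact, and suppose that for some $c>0$,*
$$\langle\xi,d\rangle\ge c|d|,\qquad\forall\xi\in W,\ \forall d\in D.$$
*Then there is a Lipschitz mapping $R:\mathcal K(\mathbb R^m)\times\mathbb R^m\to\mathbb R^m$ such that:*

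- *(a) $R(A,x)$ is a $D$-optimal point of $A$ for all $A$ and $x$;*
- *(b) $R(A,x)=x$ whenever $x\in A$ minimizes $\langle\xi,\cdot\rangle$ over $A$ for some $\xi\in W$.*

*Proof.* Let $t=c/4$ and
$$h(y)=\max_{\xi\in W}\langle\xi,y\rangle+2t|y|.$$
This is an augmented scalarization of Gerstewitz type (cf. [24]). It is sublinear, and $h(-d)\le-2t|d|$ for $d\in D$. Apply Theorem 3.1 with $X_0=\mathbb B$, $\varepsilon=t$ and $b(z,y)=h(y)-h(z)$. For $A\in\mathcal K(\mathbb R^m)$ with $r=\max_{a\in A}|a|>0$, put $\rho(A)=r\,\sigma(A/r,b)$, and let $\rho(\{0\})=0$. By homogeneity, the point $z=\rho(A)\in A$ satisfies
$$h(y)\ge h(z)-t|y-z|,\qquad\forall y\in A.\tag{6}$$

Let $A,A'$ have radii $r\ge r'$, and put $\delta=H(A,A')$. Then $r-r'\le\delta$. If $r'>0$, we have
$$rH(A/r,A'/r')\le\delta+(r-r')\le2\delta,$$
so $|\rho(A)-\rho(A')|\le(2L+1)\delta$. This bound is obvious if $r'=0$. Hence $R(A,x)=x+\rho(A-x)$ is Lipschitz.

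It suffices to check (a) and (b) for $x=0$. If $z-d\in A$ with $d\in D$, then $h(z-d)\le h(z)-2t|d|$, contrary to (6). This proves (a). If $0\in A$ minimizes some $\xi\in W$ over $A$, then $h(z)\ge2t|z|$, while (6) with $y=0$ gives $h(z)\le t|z|$. So $z=0$, which proves (b). $\square$

We can now characterize the improvement sets that allow a stable choice.

**Theorem 4.2.** *Let $D\subset\mathbb R^m$ be an improvement set. A Lipschitz $D$-optimal selection on $\mathcal K(\mathbb R^m)$ exists if and only if $D$ is acute. Moreover, the following are equivalent:*

- *(i) for every $r>0$ there is a continuous $D$-optimal selection on $\mathcal K(r\mathbb B)$;*
- *(ii) for every $r>0$ there is a Lipschitz $D$-optimal selection on $\mathcal K(r\mathbb B)$;*
- *(iii) $D$ is boundedly acute.*

*Proof.* **Step 1:** If $D$ is acute, take $s(A)=R(A,0)$ in Theorem 4.1. For subsets of $r\mathbb B$, only $D\cap2r\mathbb B$ affects optimality. Hence (iii) implies (ii), which implies (i).

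**Step 2:** Suppose that a subset $D'\subset D$ is not acute. Let $\Theta$ be the closure of $\{d/|d|\mid d\in D'\}$. By strict separation, $0\in\operatorname{conv}\Theta$. So $\sum_i\alpha_i\theta_i=0$ for finitely many $\theta_i\in\Theta$ and $\alpha_i>0$. Let $E$ be the span of the $\theta_i$. Then $\max_i\langle\theta_i,x\rangle>0$ on $E\setminus\{0\}$. By compactness, there is $\chi\in(0,1]$ with $\max_i\langle\theta_i,x\rangle\ge\chi|x|$ on $E$.

Let $A=E\cap\varrho\mathbb B$ and $x\in A$, and choose $i$ with $\langle\theta_i,x\rangle\ge\chi|x|$. We claim that
$$x'\in A,\quad|x'-x|\le\chi\varrho/4,\quad0\le t\le\chi\varrho/4\quad\Longrightarrow\quad x'-t\theta_i\in A.\tag{7}$$
For $|x|\le\varrho/2$ this follows from the triangle inequality. Otherwise $\langle\theta_i,x'\rangle\ge\chi\varrho/4\ge t$, and so $|x'-t\theta_i|\le|x'|$.

**Step 3:** Given $0<\eta<\chi/4$, choose $d_i\in D'$ with $\big|d_i/|d_i|-\theta_i\big|\le\eta$ for every $i$. Let $\varrho\ge4\max_i|d_i|/\chi$, and let $s$ be a $D$-optimal selection on $\mathcal K(\varrho\mathbb B)$. Take $A$ as in Step 2, put $x=s(A)$, and choose $i$ as there.

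There is a rotation $U$ with $U\theta_i=d_i/|d_i|$ and $\|U-\mathrm{Id}\|\le\eta$. Write $s(UA)=Ux'$ with $x'\in A$. Optimality gives $x'-|d_i|\theta_i\notin A$, so $|x'-x|>\chi\varrho/4$ by (7). Therefore
$$H(A,UA)\le\eta\varrho,\qquad|s(UA)-s(A)|\ge(\chi/4-\eta)\varrho.\tag{8}$$

If $D$ is not acute, take $D'=D$ and let $\eta\downarrow0$. Then (8) excludes every global Lipschitz constant. If $D'=D\cap r\mathbb B$ is not acute, we may keep $\varrho=4r/\chi$ fixed, and (8) shows that $s$ is discontinuous at $A$. Thus (i) implies (iii). $\square$

**Corollary 1.** *Let $C\subset\mathbb R^m$ be a pointed closed convex cone. There is a countable family of Lipschitz efficient selections on $\mathcal K(\mathbb R^m)$ whose values at each $A$ are dense in the efficient set of $A$.*

*Proof.* We use the Arrow–Barankin–Blackwell theorem [3, 15]: for such $A$ and $C$, the minimizers over $A$ of linear functionals that are positive on $C\setminus\{0\}$ are dense in the efficient set. Up to scaling, each such functional belongs to one of the compact sets
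$$W_k=\{\xi\in\mathbb B\mid\langle\xi,y\rangle\ge|y|/k,\ \forall y\in C\}.$$
For nonempty $W_k$, let $R_k$ be given by Theorem 4.1 with $D=C\setminus\{0\}$. By (b) and continuity in $x$, the selections $R_k(\cdot,x)$ with $x\in\mathbb Q^m$ have the required property. $\square$

From now on, $\Lambda$ and $\Omega$ are metric spaces. We next consider the parametric vector optimization problem $\operatorname{Min}\{g(x,\mu)\mid x\in K(\lambda)\}$. The decision space may have any dimension, and the estimate concerns the optimal values.

**Corollary 2.** *Let $X_0$ be a convex subset of a normed space and $D\subset\mathbb R^m$ an acute improvement set with respect to $C$. Suppose that:*

- *(i) $K:\Lambda\to\mathcal K(X_0)$ satisfies $H(K(\lambda),K(\lambda'))\le\ell d^\alpha(\lambda,\lambda')$;*
- *(ii) $g:X_0\times\Omega\to\mathbb R^m$ satisfies $|g(x,\mu)-g(x',\mu')|\le N\|x-x'\|^\nu+Md^\gamma(\mu,\mu')$, where $\nu>0$;*
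- *(iii) $g(\cdot,\mu)$ is $C$-convex for each $\mu$.*

*Then there are $D$-optimal points $y(\lambda,\mu)$ of $g(K(\lambda),\mu)$ and a constant $L_D$, depending only on $D$, such that*
$$|y(\lambda,\mu)-y(\lambda',\mu')|\le L_D\big(N\ell^\nu d^{\alpha\nu}(\lambda,\lambda')+Md^\gamma(\mu,\mu')\big).$$

*Proof.* Take $\xi,c$ from Definition 2.3, and put $D'=\{y\ne0\mid\langle\xi,y\rangle\ge c|y|\}\supset D$. For $d\in D$, $w\in C$ and $t>0$ we have $d+tw\in D$. Letting $t\to\infty$ shows that $C\setminus\{0\}\subset D'$. Let $s$ be a Lipschitz $D'$-optimal selection from Theorem 4.1.

The set $V=g(K(\lambda),\mu)$ is compact, and $\operatorname{conv}V\subset V+C$ by (iii). The point $y(\lambda,\mu)=s(\operatorname{conv}V)$ is efficient in $\operatorname{conv}V$, so it belongs to $V$, where it is $D$-optimal. Taking convex hulls does not increase $H$, so the estimate follows from (i) and (ii). $\square$

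We now show why fixed scalarizations cannot give these results. A selection satisfies Nash's *independence of irrelevant alternatives* [19] if
$$s(A)\in A'\subset A\quad\Longrightarrow\quad s(A')=s(A).\tag{9}$$
This holds whenever $s(A)$ is the unique minimizer over $A$ of a fixed function, or the unique solution on $A$ of an equilibrium problem with a fixed bifunction.

**Proposition 1.** *Let $m\ge2$ and $\operatorname{int}C\ne\emptyset$. If a weakly efficient selection $s$ on $\mathcal K(\mathbb B)$ satisfies (9) and is $\alpha$-Hölder, then $\alpha\le1/2$.*

*Proof.* Take unit vectors $q\in\operatorname{int}C$ and $e\perp q$, and $P>0$ with $Pq\pm e\in\operatorname{int}C$. Put $u_p=e+pq$ and $\varrho=1/(2+2P)$. For $|x|\le1/2$ and $|p|\le P$, consider the segment $[x-\varrho u_p,x+\varrho u_p]\subset\mathbb B$. The selection takes its first endpoint for $p=P$ and its second endpoint for $p=-P$. By continuity, it takes the midpoint $x$ for some $p=p(x)$.

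Fix an integer $k\ge1$ and let $r=\varrho/k$. Define $x_0=0$, $p_j=p(x_j)$ and $x_{j+1}=x_j+ru_{p_j}$. Then $|x_j|\le1/2$ for $j\le k$. For $j<k$ put
$$w_j=x_{j+1}-ru_{p_{j+1}}=x_j+r(p_j-p_{j+1})q.$$
By (9),
$$s([x_j,x_{j+1}])=x_j,\qquad s([w_j,x_{j+1}])=x_{j+1}.\tag{10}$$

Suppose that $p_{j+1}>p_j$. Then $x_j-w_j\in\operatorname{int}C$, so all weakly efficient points of $\Delta=\operatorname{conv}\{x_j,w_j,x_{j+1}\}$ lie on $[w_j,x_{j+1}]$. Now (9) gives $s(\Delta)=x_{j+1}$, and then $s([x_j,x_{j+1}])=x_{j+1}$, contrary to (10).

Thus $(p_j)$ is nonincreasing, and $0\le p_j-p_{j+1}\le2P/k$ for some $j<k$. For this $j$, the segments in (10) are within Hausdorff distance $2Pr^2/\varrho$, while the selected points are at least $r$ apart. Letting $k\to\infty$ yields $\alpha\le1/2$. $\square$

**Remark 4.** The constant obtained in Lemma 3.3 grows very rapidly with the dimension. Some growth is unavoidable, since any selection on $\mathcal K(\mathbb R^m)$, optimal or not, has Lipschitz constant at least of order $\sqrt m$ (see [20]). The next result has the factor $\sqrt m$, at the price of a logarithm in the modulus.

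**Proposition 2.** *Let $D\subset\mathbb R^m\setminus\{0\}$ satisfy $\langle\xi,d\rangle\ge c|d|$ on $D$, where $|\xi|=1$ and $0<c\le1$. There are an absolute constant $C_0$ and a $D$-optimal selection $s$ on $\mathcal K(\mathbb B)$ such that*
$$|s(A)-s(A')|\le C_0c^{-2}\sqrt m\;\delta\log^4(4/\delta)\qquad\text{whenever }\delta=H(A,A')>0.$$

*Proof.* For a finite convex function $u$ and $\tau>0$, let $P_ux$ minimize $u+|\cdot-x|^2/(2\tau)$. We use the following standard facts. The mapping $P_u$ is nonexpansive, and
$$|P_ux-x|\le\operatorname{dist}(x,\operatorname{argmin}u),\qquad|P_ux-P_{u'}x|^2\le2\tau\|u-u'\|_\infty.$$
For smooth $u,u'$ we also have
$$|P_ux-x|\le\tau|\nabla u(x)|,\qquad|P_ux-P_{u'}x|\le\tau\|\nabla u-\nabla u'\|_\infty.$$

The function $u=\langle\xi,\cdot\rangle+2\operatorname{dist}(\cdot,A)$ is convex and $3$-Lipschitz, and it has a minimizer in $A$. Put $\varepsilon=c/30$, $\tau_k=2^{-k}/\varepsilon$ and $r_k=\varepsilon^2\tau_k/k^3$ for $k\ge1$. With a standard Gaussian vector $Z$, let $u_k(x)=\mathbb Eu(x+r_kZ/\sqrt m)$. Then $0\le u_k-u\le3r_k$.

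Define $x_0=0$ and $x_k=P_{u_k}x_{k-1}$ with step $\tau_k$, and put
$$g_k=|\nabla u_k(x_k)|=|x_k-x_{k-1}|/\tau_k\le3.$$
The sequence $(x_k)$ converges to a point $s(A)$ with $|s(A)-x_k|\le3\tau_k$. Comparing $u_1$ with $u$, and $u_k$ with $u_{k-1}$, we get
$$g_1\le(2+\sqrt6)\varepsilon,\qquad g_k\le g_{k-1}+\sqrt{6r_{k-1}/\tau_k}=g_{k-1}+\sqrt{12}\,\varepsilon(k-1)^{-3/2}.$$
Hence $g_k\le15\varepsilon=c/2$ for all $k$. In the limit, $u(y)\ge u(s(A))-\frac c2|y-s(A)|$ for all $y$. Testing with the projection of $s(A)$ onto $A$ gives $s(A)\in A$. Testing with $y\in A$ then gives $D$-optimality.

For two sets we have $\|u-u'\|_\infty\le2\delta$. Differentiating the Gaussian kernel gives $\|\nabla u_k-\nabla u_k'\|_\infty\le2\delta\sqrt m/r_k$. Summing over the first $k$ steps, we obtain
$$|s(A)-s(A')|\le2\sqrt m\,\delta\,\varepsilon^{-2}k^4+6\tau_k.$$
The choice $k=\lceil\log_2(4/\delta)\rceil$ proves the assertion. $\square$

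We turn to the parametric unified vector quasiequilibrium problem of [23]. Let $X_0\in\mathcal K(\mathbb R^n)$, $K:X_0\times\Lambda\to\mathcal K(X_0)$ and $f:X_0\times X_0\times\Omega\to Y$. Problem (PUVQEP) asks for $x\in K(x,\lambda)$ with
$$f(x,y,\mu)\notin-D,\qquad\forall y\in K(x,\lambda).$$
Its Minty-type dual requires $f(y,x,\mu)\notin D$ instead. Here $Y$ may be infinite dimensional and $C$ may have empty interior.

**Theorem 4.3.** *Let $D\subset Y$ be an improvement set, $\xi\in Y^*$, $\varepsilon>0$ and $b_\mu=\langle\xi,f(\cdot,\cdot,\mu)\rangle$. Suppose that:*

- *(i) $H(K(x,\lambda),K(x',\lambda'))\le\ell_1|x-x'|+\ell_2d^\alpha(\lambda,\lambda')$;*
- *(ii) $b_\mu\in\mathcal M(X_0,N)$ for every $\mu$;*
- *(iii) $\|b_\mu-b_{\mu'}\|_\infty\le Md^\gamma(\mu,\mu')$;*
- *(iv) one of the following holds:*
  - *(a) $\inf_{d\in D}\langle\xi,d\rangle>\varepsilon\operatorname{diam}X_0$;*
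  - *(b) for some $a,c>0$ with $ac>\varepsilon$, we have $\langle\xi,d\rangle\ge c\|d\|$ on $D$ and $\|f(x,y,\mu)\|\ge a|x-y|$ for all $x,y,\mu$;*
- *(v) $L\ell_1<1$, where $L=L(n,N,\varepsilon)$ is the constant of Theorem 3.1.*

*Then there is a function $x(\lambda,\mu)$ that solves both (PUVQEP) and its Minty-type dual and satisfies*
$$|x(\lambda,\mu)-x(\lambda',\mu')|\le\frac L{1-L\ell_1}\big(\ell_2d^\alpha(\lambda,\lambda')+Md^\gamma(\mu,\mu')\big).\tag{11}$$

*Proof.* By (1), (i) and (v), the mapping $x\mapsto\sigma(K(x,\lambda),b_\mu)$ is a contraction of $X_0$. Let $x=x(\lambda,\mu)$ be its fixed point, and put $x'=x(\lambda',\mu')$. By (1), (i) and (iii),
$$|x-x'|\le L\big(\ell_1|x-x'|+\ell_2d^\alpha(\lambda,\lambda')+Md^\gamma(\mu,\mu')\big),$$
which gives (11).

We have $x\in K(x,\lambda)$. For $y\in K(x,\lambda)$, monotonicity and the Ekeland property give
$$b_\mu(y,x)\le-b_\mu(x,y)\le\varepsilon|x-y|.\tag{12}$$
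Suppose that $d=-f(x,y,\mu)$ or $d=f(y,x,\mu)$ belongs to $D$. In case (a), $\langle\xi,d\rangle>\varepsilon|x-y|$. In case (b), since $d\ne0$,
$$\langle\xi,d\rangle\ge c\|d\|>(\varepsilon/a)\|d\|\ge\varepsilon|x-y|.$$
Both cases contradict (12). $\square$

**Remark 5.** Case (a) covers approximate solutions, and case (b) covers exact ones. Condition (v) is automatic when $K$ does not depend on $x$. The same proof solves the set-valued problem $F(x,y,\mu)\cap(-D)=\emptyset$ with estimate (11). For this, let $b_\mu$ be any scalar bifunctions satisfying (ii) and (iii), and replace (iv) by the condition that $F(x,y,\mu)\cap(-D)\ne\emptyset$ implies $b_\mu(x,y)<-\varepsilon|x-y|$.

The following two examples illustrate case (b).

**Example 1.** Let $a_0=0$ and let $a_1,\dots,a_n$ be the standard basis of $\mathbb R^n$. Let $T:X_0\to\mathbb R^n$ be continuous and monotone, $D=\mathbb R^{n+1}_+\setminus\{0\}$, $\xi=(1,\dots,1)$ and
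$$f_i(x,y)=|y-a_i|^2-|x-a_i|^2+\langle T(x),y-x\rangle,\qquad0\le i\le n.$$
Condition (ii) holds for some $N$. Since $f_0-f_i=2(y_i-x_i)$, condition (iv)(b) holds for small $\varepsilon$. Hence an exact solution can be chosen as a Lipschitz function of the feasible set $K\in\mathcal K(X_0)$. For $T=0$, this is a multicriteria location problem.

**Example 2.** The lower bound on $\|f\|$ in (iv)(b) cannot be omitted. Let $X_0=[0,1]^2$, $Y=\mathbb R$, $D=(0,\infty)$ and $f(x,y)=|y|^2-|x|^2$. The only solution is the point of least norm. For $0<t<1$, the segments $[(1,0),(1,t)]$ and $[(1,0),(1-t^2,t)]$ are within Hausdorff distance $t^2$. Their solutions have second coordinates $0$ and $t/(1+t^2)$, so no exponent above $1/2$ is possible.

**5. Conclusions.** Starting from the stability questions of [23], we have replaced unique solutions by selections. For compact convex sets in $\mathbb R^m$, bounded acuteness of the improvement set is necessary for continuous selections on bounded families and sufficient for Lipschitz ones. Acuteness characterizes globally Lipschitz selections. Exact efficiency with respect to a pointed closed convex cone is thus compatible with Lipschitz stability, although for solid cones and $m\ge2$ this requires giving up independence of irrelevant alternatives.

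Two quantitative questions remain open. We do not know whether the Pareto cone admits a Lipschitz efficient selection with a constant polynomial in $m$; Proposition 2 gives this on the unit ball only up to a logarithmic factor. We also do not know the largest range of $\ell_1$ for which an estimate of type (11) holds.
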